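# Alternation Lower Bounds for Characterizations of Polynomial-query Learnability with Unknown Target Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic exact learning of effectively given boolean concept classes, where hypotheses come from the class and the learner is not told the size of the target. Hayashi, Matsumoto, Shinohara and Takeda proposed a single characterization of polynomial-query learnability for all combinations of Angluin's six queries and their five weak versions. We determine for which combinations a characterization of this kind can exist. We allow any computable condition which, for each dimension $n$ and each size bound $m$ up to the largest size of a concept, quantifies in alternating blocks over polynomially many concepts and boolean functions. For 1955 of the 2047 nonempty combinations, three blocks suffice. The other 92 include subset, superset, disjointness and exhaustiveness queries, each taken alone. For these, no such condition with $n^{O(1)}m^{o(1)}$ blocks is correct, whereas $O(m^\varepsilon)$ blocks suffice for every $\varepsilon>0$. Hence the proposed characterization fails for these combinations and cannot be repaired with a bounded number of blocks. The lower bound uses no complexity-theoretic assumption.

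## 1 Introduction

A scientist who looks for a rule by making experiments seldom knows in advance how complicated the rule is. Finding a simple rule that fits the data is then only half of the task, because the experiments must also exclude all the more complicated rules. One would like a combinatorial condition that tells when both halves can be done with few experiments. This paper asks how simple such a condition can be.

Angluin's exact learning model [1] makes the question precise. A learner identifies a target concept by membership, equivalence, superset, subset, disjointness or exhaustiveness queries. The last five also have weak versions, which return no counterexample, so there are eleven oracles in all.

For equivalence queries, polynomial-query learnability is characterized by approximate fingerprints, due to Angluin [2] and Gavaldà [8]. For membership queries, Hegedüs [12] used a generalized teaching dimension. For the two together, Hellerstein et al. [13] and Hegedüs [12] used certificates. Hayashi et al. [11] treated all combinations at once. They showed that *good queries* characterize learnability when a bound on the target size is known. For unknown size, their Theorem 2 states that it is enough to add *specifying queries* for each concept.

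Later, Balcázar et al. [3, 4] introduced dimensions for abstract query protocols. These determine the number of queries for a fixed finite class up to a factor logarithmic in its cardinality. That factor is polynomial when the size is known. When the size is unknown, all concepts over $n$ variables in the class remain candidates, and the factor may be exponential in $n$.

The conditions of [2, 8, 11, 12, 13] have a common form, directly or after a sampling argument. A few alternating blocks of quantifiers over concepts and boolean functions are followed by a property of the chosen objects. We call a computable condition of this form, with blocks of polynomial length, a *criterion*. Its *depth* is the number of blocks (Definitions 2 and 3). In this paper, we divide the combinations of oracles into 1955 *closed* and 92 *open* ones. For deterministic learning of effectively given classes, with hypotheses from the class and unknown target size, we prove the following.

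- For every closed combination, learnability has a criterion of depth 3 (Theorem 1).
- For every open combination, it has no criterion of depth $n^{O(1)}m^{o(1)}$, where $m$ is the size bound (Theorem 4). This is the main result.
- For every combination and every $\varepsilon>0$, it has a criterion of depth $O(m^\varepsilon)$ (Theorem 2). So the lower bound cannot be raised to a power of $m$.

The lower bound rests on two ideas. The first is that, for an open combination, the learner may need counterexamples that it cannot choose. Confirming one small concept is then a game against the teacher. We build classes in which the learner wins quickly if and only if an exponentially long bit string has even parity. The second idea is that the presence of each concept in such a class is a conjunction of literals in these bits. A shallow criterion would therefore give a small shallow circuit for parity, contrary to Håstad's theorem [10].

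Several ingredients are borrowed. Turning quantifiers into circuit levels is the method of Furst, Saxe and Sipser [7]. Checking a parity by repeated bisection is folklore. The use of the pigeonhole principle to separate certificates from decision trees is familiar from Lovász et al. [14]. Our upper bounds adapt the two algorithms of [11]. Adaptive confirmation, used in Theorem 2, also appears in the characterization of Valiant's original model by Hanneke et al. [9].

Characterizations have been excluded before in statistical learning, through set-theoretic independence [5, 6] and through the absence of finite witnesses of non-learnability [15]. Those arguments use infinite classes or domains. Here each dimension carries a finite class, and the obstacle is the number of alternations.

## 2 Preliminaries

We follow the notation of [11], and refer to its conference version throughout. Let $\Sigma=\{0,1\}$. A *concept class* $\mathcal C$ consists of a possibly empty family $\mathcal C_n$ of subsets of $\Sigma^n$ for each $n\ge1$. Concepts are represented by nonempty binary strings. The set of representations is decidable, and so is membership in a represented concept.

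The *size* of a concept is the length of its shortest representation. Let $\mathcal C_{m,n}$ consist of the concepts in $\mathcal C_n$ of size at most $m$, so that $|\mathcal C_{m,n}|<2^{m+1}$. Let $M_n$ be the largest size in $\mathcal C_n$, with $M_n=0$ if $\mathcal C_n$ is empty.

All classes are assumed to be *effective*: the concepts of $\mathcal C_n$, with a shortest representation of each, can be computed from $n$. The upper bounds use this assumption. It only strengthens the lower bound.

**Table 1.** The oracles for a target $c^*\in\mathcal C_n$. Here $w\in\Sigma^n$ and $h\in\mathcal C_n$. The weak oracles wEQU, wSUP, wSUB, wDIS and wEXH return "No" in place of a point.

| Query | "Yes" when | Answer otherwise |
|---|---|---|
| MEM$(w)$ | $w\in c^*$ | "No" |
| EQU$(h)$ | $h=c^*$ | any point of $h\triangle c^*$ |
| SUP$(h)$ | $h\supseteq c^*$ | any point of $c^*-h$ |
| SUB$(h)$ | $h\subseteq c^*$ | any point of $h-c^*$ |
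| DIS$(h)$ | $h\cap c^*=\emptyset$ | any point of $h\cap c^*$ |
| EXH$(h)$ | $h\cup c^*=\Sigma^n$ | any point of $\Sigma^n-(h\cup c^*)$ |

The *length* of a query is $n$ for MEM and the size of $h$ otherwise. We write $c[\sigma]$ for the set of answers to the query $\sigma$ that are legal for the target $c$. The *query complexity* of a run is the total length of its queries and counterexamples. Throughout, $\mathcal Q$ is a nonempty set of oracles.

**Definition 1.** *A class $\mathcal C$ is* polynomial-query learnable using $\mathcal Q$ *if there are a deterministic algorithm and a polynomial $p$ with the following property. For all $m,n$, every target in $\mathcal C_{m,n}$ and all legal answers, the algorithm, given only $n$, identifies the target with query complexity at most $p(m,n)$. If the algorithm is also given $m$, we speak of learning* with known size.

We now say what kind of condition is accepted as a characterization.

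**Definition 2.** *A* test *on $\Sigma^n$ of* depth $d$ *and* width $v$ *is a sentence*
$$\mathsf Q_1\bar x_1\ \mathsf Q_2\bar x_2\cdots\mathsf Q_d\bar x_d\quad\Psi(\bar x_1,\dots,\bar x_d),$$
*where each $\mathsf Q_i$ is $\forall$ or $\exists$, and each block $\bar x_i$ has at most $v$ variables. A* set variable *ranges over all subsets of $\Sigma^n$. A* concept variable *ranges over the concepts of $\mathcal C_n$, each given as a set together with its size. The predicate $\Psi$ is any function of the values of the variables.*

Thus the class enters a test only through the range of the concept variables. The predicate sees complete truth tables and may do any counting or computation with them. A point, a query or an answer can be encoded by a constant number of variables.

**Definition 3.** *A* criterion *is a family of tests $\Phi_{j,m,n}$ on $\Sigma^n$, for $j,m,n\ge1$. The prefixes and predicates are uniformly computable, and for each $j$ the width is bounded by a polynomial in $m$ and $n$. The criterion has* depth $d(m,n)$ *if every $\Phi_{j,m,n}$ has depth at most $d(m,n)$.*

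*A class $\mathcal C$* meets *the criterion if there is a $j$ such that $\mathcal C_n$ satisfies $\Phi_{j,m,n}$ for all $n$ and all $m\le M_n$. The criterion* characterizes learnability using $\mathcal Q$ *if the classes that meet it are exactly those that are polynomial-query learnable using $\mathcal Q$.*

The index $j$ stands for the usual phrase "there exist polynomials". We stop at $M_n$ because $\mathcal C_{m,n}$ no longer changes after that point. Without this cap, a block for a huge $m$ could hold an entire learning strategy.

For example, the certificate condition of [12, 13] is a criterion of depth 3. It says that for every boolean function there is a short representation or a small sample on which it differs from every concept of $\mathcal C_{m,n}$.

**Definition 4.** *The set $\mathcal Q$ is* negatively open *if it contains SUB or EXH, and none of MEM, EQU, wEQU, SUP, wSUP. It is* positively open *if it contains SUP or DIS, and none of MEM, EQU, wEQU, SUB, wSUB. It is* open *if either holds, and* closed *otherwise.*

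There are 48 open sets of each kind, and 4 sets are of both kinds. Hence 92 sets are open and 1955 are closed.

## 3 Separating Queries

This section proves the upper bounds. Put $k_j(m,n)=(m+n)^j$. Every polynomial is bounded on the positive integers by some $k_j$. When $j,m,n$ are clear, we write $k=k_j(m,n)$, and note that $k\ge m+n\ge2$. All queries are to oracles in $\mathcal Q$.

Following [11], a query is *$\delta$-good* for a set $\mathcal T$ of concepts if each answer is illegal for at least $\delta|\mathcal T|$ members of $\mathcal T$. We first replace arbitrary sets $\mathcal T$ by short sequences. Let $K=128k^3$.

> $\mathrm{Good}(m)$: For every sequence of $K$ members of $\mathcal C_{m,n}$ in which no concept occurs more than $3K/4$ times, there is a query of length at most $k$ each of whose answers is illegal for at least $K/(4k)$ terms.

This is a test with prefix $\forall\exists$ and polynomial width.

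**Lemma 1.**

*(a) If some learner, possibly given $m$, identifies every target in $\mathcal C_{m,n}$ with query complexity at most $k$, then $\mathrm{Good}(m)$ holds.*

*(b) If $\mathrm{Good}(m)$ holds, then every $\mathcal T\subseteq\mathcal C_{m,n}$ with $|\mathcal T|\ge2$ has a $1/(8k)$-good query of length at most $k$. Consequently, at most $8k(m+1)$ queries of length at most $k$ leave at most one member of $\mathcal C_{m,n}$ consistent with the answers.*

*Proof.* (a) Suppose that a sequence violates the condition. Every query of length at most $k$ then has an answer that is illegal for fewer than $K/(4k)$ terms. Let the teacher give this answer. After at most $k$ such answers, more than $3K/4$ terms are still consistent. The run is therefore legal for a target in $\mathcal C_{m,n}$, so the learner halts within $k$ queries, all of length at most $k$. The surviving terms include two distinct concepts, and the output is wrong for one of them.

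(b) Suppose that $\mathcal T$ has no such query. For each query $\sigma$ of length at most $k$, fix an answer $\alpha_\sigma$ that is illegal for less than a $1/(8k)$ fraction of $\mathcal T$. Draw $K$ members of $\mathcal T$ independently and uniformly. Consider two kinds of events:

- a given $\alpha_\sigma$ is illegal for at least $K/(4k)$ terms;
- a given concept occurs more than $3K/4$ times.

In each event a frequency exceeds its mean by at least $1/(8k)$. By Hoeffding's inequality, each has probability at most $\exp(-2K/(8k)^2)=e^{-4k}$. There are at most $21\cdot2^k$ queries and $2^k$ concepts to consider, and $22\cdot2^ke^{-4k}<1$. So some sequence avoids all the events, contrary to $\mathrm{Good}(m)$.

For the last claim, repeatedly ask a good query for the set of consistent concepts, as in [11]. The bound follows from $(1-\frac1{8k})^{8k(m+1)}2^{m+1}<1$. □

The specifying queries of [11] regard $h$ as distinguished from $c$ when $h[\sigma]\ne c[\sigma]$. A learner sees only one answer, so we need a stronger requirement.

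**Definition 5.** *A query $\sigma$* separates *$h$ from $c$ if $h[\sigma]\cap c[\sigma]=\emptyset$.*

> $\mathrm{Sep}(m)$: For every $c\in\mathcal C_{m,n}$ there are at most $k$ queries, each of length at most $k$, such that every $h\in\mathcal C_n-\{c\}$ is separated from $c$ by one of them.

**Theorem 1.** *Let $\mathcal Q$ be closed. An effective class $\mathcal C$ is polynomial-query learnable using $\mathcal Q$ if and only if there is a $j$ such that $\mathrm{Good}(m)$ and $\mathrm{Sep}(m)$ hold for all $n$ and all $m\le M_n$. This is a criterion of depth 3.*

*Proof.* The two conditions can be written under a common prefix $\forall\exists\forall$ of polynomial width.

(if part) For $m=1,2,\dots$, apply Lemma 1(b). If a candidate $c$ survives, ask the queries that $\mathrm{Sep}(m)$ provides for $c$. Output $c$ if all their answers are legal for $c$. The queries can be found by exhaustive search, since the class is effective.

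If $c$ is output, none of its queries separates the target from $c$, so $c$ is the target. When $m$ reaches the size of the target, the target survives and is output. For this $m$, the run has at most $m(8k(m+1)+k)$ queries, each costing at most $2k$.

(only if part) Choose $j$ so that $k_j$ bounds the query complexity of a learner. Lemma 1(a) gives $\mathrm{Good}(m)$. For $c\in\mathcal C_{m,n}$, take any run with target $c$. It has at most $k$ pairs $(\sigma,\alpha)$ of a query and its answer. Every $h\in\mathcal C_n-\{c\}$ is inconsistent with some pair, since otherwise the learner could output $c$ on target $h$. We replace each pair by one query that separates from $c$ every concept inconsistent with that pair.

If $\alpha$ is "Yes" or "No", then $c[\sigma]=\{\alpha\}$, and we keep $\sigma$. Otherwise $\alpha$ is a point $w$. By Table 1, its legality depends on the target only through the label of $w$. So every inconsistent $h$ differs from $c$ at $w$. If one of MEM$(w)$, EQU$(c)$, wEQU$(c)$ is available, we use it. If none is available, there are two cases.

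- If $w\notin c$, then $\sigma$ is a SUB or EXH query. Since $\mathcal Q$ is not negatively open, SUP$(c)$ or wSUP$(c)$ is available. It separates from $c$ every concept containing $w$.
- If $w\in c$, then $\sigma$ is a SUP or DIS query. Since $\mathcal Q$ is not positively open, SUB$(c)$ or wSUB$(c)$ is available. It separates from $c$ every concept omitting $w$.

All these queries have length at most $k$, so $\mathrm{Sep}(m)$ holds. □

For an arbitrary $\mathcal Q$, we can let the confirmation be adaptive, at the price of more alternations.

**Theorem 2.** *For every $\mathcal Q$ and every rational $\varepsilon\in(0,1]$, some criterion of depth $2m^\varepsilon+1$ characterizes learnability of effective classes using $\mathcal Q$.*

*Proof.* Call $c\in\mathcal C_n$ *$q$-confirmable* if there is an adaptive strategy with at most $q$ queries, each of length at most $q$, with the following property. Whenever all answers are legal for $c$, no other member of $\mathcal C_n$ is consistent with them. The test $\Phi_{j,m,n}$ is the conjunction of $\mathrm{Good}(m)$ and the following condition.

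> $\mathrm{Conf}(m)$: Every $c\in\mathcal C_n$ whose size $m'$ satisfies $k_j(m',n)\le m^\varepsilon$ is $k_j(m',n)$-confirmable.

With $t=\lfloor m^\varepsilon\rfloor$, this condition has the prefix
$$\forall c\ \exists\sigma_1\forall\alpha_1\cdots\exists\sigma_t\forall(\alpha_t,h),$$
where the predicate ignores all rounds after the first $k_j(m',n)$. The variables of $\mathrm{Good}(m)$ fit into the first two blocks, so the depth is $2t+1$. We show that a class is learnable if and only if it meets this criterion.

(if part) For $m=1,2,\dots$, proceed as follows.

- If $k_j(m,n)\le M_n^\varepsilon$, apply Lemma 1(b) to $\mathcal C_{m,n}$. If a candidate $c$ survives, run the strategy that $\mathrm{Conf}(M_n)$ provides for it. Output $c$ if all answers are legal for $c$.
- If $k_j(m,n)>M_n^\varepsilon$, apply Lemma 1(b) to $\mathcal C_{M_n,n}=\mathcal C_n$ and output the survivor.

The output is correct, and $m$ never exceeds the size of the target. In the second case $M_n<k_j(m,n)^{1/\varepsilon}$. So the query complexity is polynomial in both cases.

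(only if part) Let $k_j$ bound the query complexity of a learner. Lemma 1(a) gives $\mathrm{Good}(m)$. Following the learner for as long as the answers are legal for $c$ is a strategy that confirms $c$. □

## 4 Parity Classes

We now construct classes in which confirming one concept amounts to evaluating a parity. Fix integers $n,\tau,\ell$ with $3\le\tau\le n/2-1$ and $\ell\ge1$, and a function $z:\Sigma^\ell\to\{0,1\}$. For a string $u$ of length at most $\ell$, let $z[u]$ be the sum modulo 2 of $z(y)$ over all $y\in\Sigma^\ell$ that begin with $u$. Thus $z[u]=z[u0]\oplus z[u1]$ whenever $u$ is shorter than $\ell$. We call $z$ *even* or *odd* according to the sum of all its values.

A *tag* is a string in $\Sigma^\tau$, and the *root* is the tag $0^\tau$. A *slot* is a pair $s=(r,a)$ of a tag and a bit, which we also read as a string $s_1\cdots s_{\tau+1}$. An *edge* is a triple $(r,a,r')$, where $(r,a)$ is a slot and $r'$ is a tag. This edge *lies in* $(r,a)$, *leaves* $r$ and *enters* $r'$. Let $E$ be the set of all edges, and $E_s$ the set of edges in slot $s$.

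**Definition 6.** *A* walk *of length $i$, where $0\le i\le\ell$, is a sequence of edges*
$$(r_0,a_1,r_1),(r_1,a_2,r_2),\dots,(r_{i-1},a_i,r_i)$$
*in which $r_0$ is the root. Its* address *is $u=b_1\cdots b_i$, where $b_t$ is the first bit of $r_t$. Its* claim *is the bit $e_i$ defined by*
$$e_0=0,\qquad e_t=\begin{cases}a_t&\text{if }b_t=0,\\ e_{t-1}\oplus a_t&\text{if }b_t=1.\end{cases}$$
*The walk is* true *if $e_i=z[u]$.*

Informally, the learner claims that $z$ is even. In each round it announces the parity $a_t$ of the left half of the current interval, and the teacher selects a half by the bit $b_t$.

**Definition 7.** *A set $N\subseteq E$ is* safe *for $z$ if the following hold.*

*(S1) No two edges of $N$ lie in the same slot or enter the same tag, and no edge of $N$ enters the root.*

*(S2) $N$ contains no true walk of length $\ell$.*

Since $|E|=2^{2\tau+1}\le2^{n-1}$, we may identify the edges, a set $P=\{p_1,\dots,p_{\tau+5}\}$ and one more element $\bot$ with distinct points of $\Sigma^n$. We do this in a fixed computable way. Put
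$$g_s=E_s\cup\{p_1,p_2\}\cup\{p_{4+i}\mid s_i=1\},\qquad
\mathcal G=\{\{p\}\mid p\in P\}\cup\{g_s\mid s\text{ is a slot}\}.$$

**Definition 8.** *The* parity class *$\mathcal P(z)$ on $\Sigma^n$ has two kinds of concepts.*

- *The* small *concepts are $P$, the members of $\mathcal G$, and the complements of the members of $\mathcal G$. Each is represented by $0$ followed by an $n$-bit index, and has size $n+1$.*
- *The* large *concepts are the sets $f_N=P\cup(E-N)$ with $N$ safe for $z$. Each is represented by $1^{n+1}0$ followed by the characteristic vector of $N$, and has size $M=n+2+2^{2\tau+1}$.*

There are $2(\tau+5+2^{\tau+1})+1\le2^n$ small concepts, so the indices suffice. Also $M\le2^n$. The empty set is safe, so $M$ is the largest size for every $z$.

Call $c\cap P$ the *trace* of $c$. The small concepts other than $P$ have pairwise distinct traces, all different from $P$. Indeed, the singletons and their complements have traces of cardinality $1$ and $|P|-1$. The trace of $g_s$ contains $p_1,p_2$, omits $p_3,p_4$, and determines $s$. For the complement of $g_s$, the roles of these two pairs are exchanged. The concepts with trace $P$ are $P$ itself and the large ones. No large concept equals $P$, since $E$ violates (S1).

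For $g\in\mathcal G$, the queries SUB$(g)$ and EXH$(\Sigma^n-g)$ have length $n+1$ and the same legal answers. To *ask $g$* means to make either of them. Asking the singletons reveals the trace of the target. If the target is $P$, asking $g_s$ returns an arbitrary edge of $E_s$. If the target is $f_N$, it returns the unique edge of $N$ in slot $s$, or "Yes" if there is none.

**Algorithm** PARITYLEARNER
**Given** an even function $z$

```
begin
  ask {p} for every p in P;
  if the trace is not P then
    output the concept with this trace and terminate;
  r := the root;  u := the empty string;
  repeat ℓ times
    a := z[u0];  ask g_(r,a);
    if the answer is "Yes" then
      ask g_s for every slot s, and let N be the set of edges returned;
      output f_N and terminate
    else
      let (r,a,r') be the edge returned;
      r := r';  append the first bit of r' to u
  endrepeat;
  output P
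end.
```

**Fig. 1.** Learning $\mathcal P(z)$ for even $z$ when the size is unknown.

**Lemma 2.** *Suppose that $\mathcal Q$ contains SUB or EXH. The following bounds are achieved with queries of length $n+1$.*

*(a) For every $z$, a learner given a size bound $m$ identifies the target in $\mathcal P(z)$ with at most $\tau+5$ queries if $m<M$, and at most $\tau+5+2^{\tau+1}$ queries otherwise.*

*(b) For even $z$, the algorithm in Fig. 1 identifies every small target with at most $\tau+5+\ell$ queries, and every large target with at most $\tau+5+\ell+2^{\tau+1}$ queries.*

*Proof.* (a) Find the trace. This identifies the target unless the trace is $P$ and $m\ge M$. In that case ask every $g_s$. A safe set has fewer than $2^\tau$ edges, whereas there are $2^{\tau+1}$ slots. So the target is $P$ if no answer is "Yes". Otherwise it is $f_N$, where $N$ is the set of edges returned.

(b) Assume that the trace is $P$. An answer "Yes" in the loop shows that the target is large, and the algorithm then finds it. Suppose instead that all $\ell$ answers are edges. They form a walk, and we show by induction that every prefix of it is true.

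The empty walk is true because $z$ is even. Let a prefix have address $u$ and claim $z[u]$. The next edge has $a=z[u0]$. If the new address is $u0$, the new claim is $z[u0]$. If it is $u1$, the new claim is $z[u]\oplus z[u0]=z[u1]$.

If the target were $f_N$, this true walk of length $\ell$ would lie in $N$, contrary to (S2). Hence the target is $P$. The query counts can be read from Fig. 1. □

**Lemma 3.** *Let $z$ be odd. Every deterministic learner for $\mathcal P(z)$ that is not given the size, and uses only SUB, DIS, EXH and their weak versions, has a run with target $P$ whose query complexity is at least $2^{\tau-2}$.*

*Proof.* Suppose that all runs with target $P$ have smaller query complexity. In such a run there are at most $2^{\tau-2}-1$ queries, and all hypotheses are small, since $M>2^{\tau-2}$. We describe a teacher for these queries whose answers are legal for $P$. It answers a weak query as it would the strong one, but replaces a counterexample by "No".

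Every small concept $h$ meets $P$. The teacher answers DIS$(h)$ with a point of $h\cap P$.

A SUB or EXH query asks whether a set $X$ is contained in the target, where $X$ is a small concept or the complement of one. There are three cases.

1. If $X$ is $P$ or a singleton $\{p\}$ with $p\in P$, the teacher answers "Yes".
2. If $X$ is the complement of $P$ or of a member of $\mathcal G$, then $\bot\in X$, and the teacher returns $\bot$.
3. If $X=g_s$, the teacher returns an edge of $E_s$, chosen as follows.

The teacher keeps the set $N$ of edges returned so far. Its invariant is that $N$ satisfies (S1) and contains no true walk of any length from $0$ to $\ell$. This holds initially because $z$ is odd. By (S1), at most one walk in $N$ ends at any given tag, as one sees by following entering edges backwards.

Let $s=(r,a)$. If $N$ already has an edge in $s$, the teacher repeats it. Otherwise it adds and returns an edge $(r,a,r')$, where $r'$ differs from the root, from $r$, and from every tag occurring in $N$. At this moment $|N|\le2^{\tau-2}-2$, so at most $2|N|+2<2^{\tau-1}$ tags are excluded. The teacher can therefore prescribe the first bit $b$ of $r'$.

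Condition (S1) is preserved. No edge leaves $r'$, so a new walk must consist of an old walk ending at $r$, followed by the new edge. If no old walk of length less than $\ell$ ends at $r$, either value of $b$ will do. Otherwise let that walk have address $u$ and claim $e\ne z[u]$.

- If $a\ne z[u0]$, take $b=0$. The new claim is $a\ne z[u0]$.
- If $a=z[u0]$, take $b=1$. The new claim is $e\oplus a\ne z[u]\oplus z[u0]=z[u1]$.

Thus the invariant is maintained.

When the learner halts, $N$ is safe, so $f_N\in\mathcal P(z)$. This concept contains $P$, and omits $\bot$ and all edges of $N$. Hence every answer is legal for both $P$ and $f_N$, and the output is wrong for one of them. □

These classes already refute two specific conditions. The first is that of [11, Theorem 2]. Besides good queries, it asks that each $c\in\mathcal C_n$ have a set of queries, of total length polynomial in $n$ and the size of $c$, such that $c$ is the only $h\in\mathcal C_n$ with $h[\sigma]=c[\sigma]$ for all $\sigma$ in the set. The second is the repair suggested by the answering schemes of [3, 4], in which the queries may depend on the teacher.

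**Corollary 1.** *For every open $\mathcal Q$, there is an effective class with the following properties.*

*(a) It is polynomial-query learnable using $\mathcal Q$ with known size, and it satisfies both conditions of [11, Theorem 2].*

*(b) For every concept $c$ and every fixed assignment of answers legal for $c$ to all queries, some queries of total length polynomial in $n$ and the size of $c$ leave $c$ as the only consistent concept.*

*(c) For every $n\ge8$, every learner using $\mathcal Q$ with unknown size has worst-case query complexity at least $2^{\lfloor n/2\rfloor-3}$ on a target of size $n+1$.*

*Proof.* Let $\mathcal Q$ be negatively open. For $n\ge8$, let $\mathcal C_n=\mathcal P(z)$ with $\tau=\lfloor n/2\rfloor-1$, $\ell=1$ and a fixed odd $z$. For smaller $n$, let $\mathcal C_n=\emptyset$. Lemma 3 gives (c). Lemma 2(a) gives learnability with known size, and then Lemma 1 gives good queries.

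It remains to supply the queries for the second condition of [11] and for (b). For a small concept other than $P$, the singletons serve both purposes. For a large concept, all of $\mathcal G$ does. For $P$, we take the singletons and the following further queries.

- For (a), one query $\sigma$ asking some $g_s$ suffices, because $|P[\sigma]|=2^\tau$ and $|f_N[\sigma]|=1$.
- For (b), there are more slots than tags, so the answers assigned to two of the $g_s$ enter the same tag. By (S1), these two answers exclude every large concept.

For positively open $\mathcal Q$, complement every concept and keep its representation. By Table 1, this exchanges SUB with SUP and EXH with DIS, and likewise their weak versions. □

## 5 Depth of Characterizations

We now exclude all shallow criteria at once. Circuits have AND and OR gates of unbounded fan-in, and their inputs are literals. Gates of fan-in zero serve as constants.

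**Theorem 3 (Håstad [10]).** *There is an absolute constant $\gamma>0$ such that, for all $D,L\ge2$, a circuit of depth at most $D$ with $S$ gates that computes the parity of $L$ variables satisfies $\log_2S\ge\gamma L^{1/D}$.*

The known exponent is $1/(D-1)$, but this weaker form suffices.

**Lemma 4.** *Fix $n,\tau,\ell$, and at most $2^n$ tests of depth at most $d$ and width at most $v$, where $d,v\ge1$. Suppose that $\mathcal P(z)$ satisfies all of them if and only if $z$ is even. Then*
$$\ell\le(2d+2)\bigl(n+\log_2(3dv/\gamma)\bigr).$$

*Proof.* Regard the $L=2^\ell$ values of $z$ as boolean variables. Let $U$ consist of the small concepts and all $f_N$ with $N$ satisfying (S1). Neither $U$ nor the sizes of its members depend on $z$, and $\mathcal P(z)\subseteq U$.

The small concepts always belong to $\mathcal P(z)$. The concept $f_N$ belongs to it if and only if $z(u)\ne e$ for every walk of length $\ell$ in $N$, where $u$ and $e$ are the address and claim of the walk. Addresses and claims do not depend on $z$, so this condition is a conjunction of literals.

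Let the concept variables range over $U$. A block then has at most $B=2^{v2^n}$ values. For a value $\bar x$, let $I_{\bar x}(z)$ say that all its concept variables have values in $\mathcal P(z)$. This is again a conjunction of literals. In each test, replace
$$\exists\bar x\ \varphi\quad\text{by}\quad\bigvee_{\bar x}\bigl(I_{\bar x}\wedge\varphi\bigr),
\qquad\qquad
\forall\bar x\ \varphi\quad\text{by}\quad\bigwedge_{\bar x}\bigl(\neg I_{\bar x}\vee\varphi\bigr).$$
Once all variables have values, $\Psi$ is a constant independent of $z$.

The literals of $I_{\bar x}$, or their negations, feed directly into the inner gate. So each block adds two levels. If $S_i$ is the largest number of gates used for the last $i$ blocks, then $S_0=1$ and
$$S_i\le1+B(1+S_{i-1})\le3BS_{i-1}.$$
The conjunction of all the tests thus has a circuit of depth at most $2d+2$ with $S\le1+2^n(3B)^d$ gates. Hence
$$\log_2S\le1+n+d(2+v2^n)\le3dv2^n.$$
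Its negation computes parity, and has the same depth and size by De Morgan's laws. Theorem 3 gives $\gamma\,2^{\ell/(2d+2)}\le3dv2^n$, and the claim follows by taking logarithms. □

**Theorem 4.** *Let $\mathcal Q$ be open, let $\rho$ be a positive integer, and let $\delta(m)=m^{o(1)}$. No criterion of depth $n^\rho\delta(m)$ characterizes learnability of effective classes using $\mathcal Q$. Every such criterion is wrong on some effective class that is polynomial-query learnable using $\mathcal Q$ with known size.*

*Proof.* We treat negatively open $\mathcal Q$. For positively open $\mathcal Q$, the same argument applies to the complemented parity classes, as in Corollary 1. Let $\Phi$ be a criterion of the stated depth.

We first choose the parameters. Let $\ell(n)=n^{\rho+3}$. Let $\tau(n)$ be the largest integer $\tau$ with $3\le\tau\le n/2-1$ such that $\Phi_{j,m,n}$ has depth at most $n^{\rho+1}$ for all $j\le n$ and all $m\le n+2+2^{2\tau+1}$.

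For any constant $\lambda>0$, the value $\tau=\lceil\lambda\log_2n\rceil$ qualifies for all large $n$. Indeed, the relevant $m$ are then bounded by a polynomial in $n$, so eventually $\delta(m)\le n$ for all of them. Hence $\tau(n)$ is defined and computable for all $n$ from some $n_1$ on, and $2^{\tau(n)}$ grows faster than every polynomial.

For $n\ge n_1$, let $\mathcal P_n(z)$ be the parity class with these parameters, and let $M(n)\le2^n$ be its largest size. Say that $z$ *passes level $j$ at $n$* if $\mathcal P_n(z)$ satisfies $\Phi_{j,m,n}$ for all $m\le M(n)$. This property is decidable.

Fix $j$. For $n\ge j$, these tests have depth at most $n^{\rho+1}$. Their width is $2^{O(n)}$, with a constant depending on $j$. The right-hand side in Lemma 4 is therefore $O(n^{\rho+2})$, which is eventually less than $\ell(n)$. We obtain:

> $(*)$ For every $j$ and all sufficiently large $n$, the functions that pass level $j$ at $n$ are not exactly the even ones.

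There are now two cases.

*Case 1: there is a $j$ such that, for all large $n$, every even $z$ passes level $j$ at $n$.* By $(*)$, there is an $n_2\ge n_1$ such that some odd function passes level $j$ at each $n\ge n_2$. Let $z_n$ be the lexicographically first such function. Put $\mathcal C_n=\mathcal P_n(z_n)$ for $n\ge n_2$, and $\mathcal C_n=\emptyset$ otherwise.

This class is effective and meets $\Phi$. By Lemma 3, every learner has query complexity at least $2^{\tau(n)-2}$ on a target of size $n+1$. So the class is not polynomial-query learnable.

*Case 2: for every $j$, there are infinitely many $n$ at which some even $z$ fails level $j$.* Go through $n=n_1,n_1+1,\dots$ with a counter $j$, initially $1$. If some even function fails level $j$ at $n$, let $z_n$ be the first one and increase $j$ by one. Otherwise let $z_n$ be the zero function. Put $\mathcal C_n=\mathcal P_n(z_n)$ for $n\ge n_1$, and $\mathcal C_n=\emptyset$ otherwise.

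This class is effective. The counter passes every value, so the class does not meet $\Phi$. On the other hand, a learner can compute $z_n$ and run the algorithm of Fig. 1. By Lemma 2(b), its query complexity on a target of size $m$ is at most
$$(2n+1)\bigl(\tau(n)+5+n^{\rho+3}+m\bigr).$$
So the class is polynomial-query learnable.

In both cases $\Phi$ is wrong on the constructed class, which is learnable with known size by Lemma 2(a). □

The last sentence of the theorem shows that nothing is gained by also requiring good queries, polynomial general dimension, or any other condition equivalent to learnability with known size. Theorems 1 and 4 together give the classification.

**Corollary 2.** *Polynomial-query learnability of effective classes using $\mathcal Q$, with unknown target size, is characterized by a criterion of constant depth if and only if $\mathcal Q$ is closed. In that case depth 3 suffices.*

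## 6 Conclusion

We have determined how far the uniform approach of [11] extends when the target size is unknown. For closed combinations of oracles, it succeeds once specifying queries are replaced by separating queries. For the 92 open combinations, no criterion of depth $n^{O(1)}m^{o(1)}$ is correct, although depth $O(m^\varepsilon)$ is attainable for every $\varepsilon>0$. By contrast, Lemma 1 shows that two blocks suffice for every combination when the size is known.

The lower bound concerns criteria in the sense of Definition 3. It does not exclude conditions that quantify over entire strategies, as the definition of learnability itself does. It also relies on hypotheses being drawn from the class, since short hypotheses for all singletons would let subset queries simulate membership queries. Two questions remain. One is whether long confirmation games occur in familiar representation classes. The other is what the classification becomes for randomized learners with bounded error.
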